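\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{method}{Method}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\begin{document}

\title{Sharp error tolerances for the multicriteria steepest descent method on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the steps of the multicriteria steepest descent method with Armijo's rule must be computed for its bounded sequences to converge. Let the $k$-th step carry an error of at most $\epsilon_k$. For one quasi-convex $C^1$ criterion, summable errors are harmless. For two convex criteria they are not, even in the plane. For two or more convex criteria with locally Lipschitz gradients, convergence is guaranteed on all complete Riemannian manifolds if and only if $\sum_k(\sum_{j\ge k}\epsilon_j)^2<\infty$. For $\epsilon_k=(k+1)^{-a}$ this means $a>3/2$. For smooth quasi-convex criteria the exact condition on the exponent is $a>2$. For convex criteria with locally Lipschitz gradients in Euclidean space, unbiased noise of bounded variance and steplengths $(k+1)^{-b}$, bounded sequences converge almost surely if $2/3<b\le1$, and can fail to converge with probability close to one if $1/2<b<2/3$.
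\end{abstract}
{\bf Key words:} Steepest descent, Pareto optimality, Computational errors, Quasi-Fej\'er convergence, Stochastic approximation, Riemannian manifolds.

\section{Introduction}
Let $M$ be a complete Riemannian manifold and $F:M\to\R^m$ a $C^1$ function. For the problem
\begin{equation}\label{eq:prob}
\min_{p\in M}F(p),
\end{equation}
the steepest descent method takes the steps $p^{k+1}=\exp_{p^k}(t_kv^k)$, where $v^k$ is the steepest common descent direction of the criteria and $t_k$ is given by Armijo's rule. When $M=\R^n$, $m=1$ and $F$ is convex with a minimizer, the sequence converges because it is quasi-Fej\'er convergent to the solution set, see Burachik et al.~\cite{Bur}. A familiar advantage of this type of argument is that it tolerates summable errors, see Combettes~\cite{Com}, and martingale noise with summable variances, see Robbins and Siegmund~\cite{RS}.

For $m\ge2$, the method of Fliege and Svaiter~\cite{FS} was shown to converge in the convex Euclidean case by Gra\~na Drummond and Svaiter~\cite{GS}. Bento, Ferreira and Oliveira~\cite{BFO} proved convergence for quasi-convex $F$ and nonnegative curvature, provided that
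\[
U=\{p\in M: F(p)\preceq F(p^k)\ \text{for all }k\}
\]
is nonempty. In their setting this is equivalent to boundedness of $\{p^k\}$. Ferreira et al.~\cite{FLP} allowed any lower curvature bound. Wang et al.~\cite{WWL} needed only an accumulation point around which $F$ is quasi-convex.

These results also rest on quasi-Fej\'er convergence, so one may expect the same robustness. The question is natural on manifolds, where geodesics usually have to be computed numerically. However, $U$ depends on the sequence, and an arbitrarily small error can make it empty. The inexact methods of \cite{BCS,GS,WWL} avoid this difficulty: they perturb the direction but test the point actually accepted, so that $\{F(p^k)\}$ still decreases. Other work treats inexact gradients~\cite{PD}, inexact proximal subproblems~\cite{FTY} and directions computed from sampled gradients, which are in general biased~\cite{LV}. We know of no earlier necessary condition on the errors, beyond summability, for convergence of the iterates.

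In this paper we show that the full convergence theorem of \cite{BFO} does not extend to summable errors, and we determine how far it does extend. Suppose that $d(p^{k+1},\exp_{p^k}(t_kv^k))\le\epsilon_k$, where $\{\epsilon_k\}$ is positive and summable, and put $\tau_k=\sum_{j\ge k}\epsilon_j$. On every complete manifold, every bounded sequence of this kind converges under the following conditions.
\begin{center}
\begin{tabular}{lll}
criteria & condition & for $\epsilon_k=(k+1)^{-a}$\\ \hline
$m=1$, quasi-convex, $C^1$ & summability alone & $a>1$\\
convex, $C^{1,\nu}$, $0<\nu\le1$ & $\sum\tau_k^{1+\nu}<\infty$ & $a>1+1/(1+\nu)$\\
quasi-convex, $C^1$ & $\sum\sqrt{\tau_k/k}<\infty$ & $a>2$
\end{tabular}
\end{center}
The first line is essentially classical. Our main results are the other two and the examples which match them. For each $\nu$, a single pair of convex functions on the plane admits a bounded nonconvergent sequence for \emph{every} choice of tolerances violating the second condition. For $\nu=1$ the same is true of three $C^\infty$ convex functions on $\R^3$. Two $C^\infty$ quasi-convex functions on the plane show that $a=2$ is not enough in the third line.

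The failure does not require an adversary. For convex $C^{1,1}$ criteria in $\R^n$, independent centered noise of bounded variance and steplengths $(k+1)^{-b}$, the critical exponent is $2/3$, in place of the scalar value $1/2$. We do not decide the case $b=2/3$.

Sections~\ref{s:geo} and~\ref{s:prob} collect the facts needed about the manifold and the problem. Section~\ref{s:meth} states the perturbed methods, and Section~\ref{s:conv} proves the sufficient conditions. The examples are in Section~\ref{s:ex}.

\section{Preliminaries on Riemannian geometry}\label{s:geo}
This section provides a substitute for the law of cosines that holds on compact sets, whatever the curvature.

Throughout, $M$ is connected, complete and finite-dimensional, with distance $d$. For $p,z\in M$, let $u(p,z)\in T_pM$ be any vector with $\exp_pu(p,z)=z$ and $\|u(p,z)\|=d(p,z)$. The next two lemmas are standard.

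\begin{lemma}\label{l:cos}
Given a compact set $K\subset M$ and $R>0$, there is $c>0$ such that
\[
d^2(\exp_pw,\exp_pu)\le\|u\|^2-2\langle u,w\rangle+c\|w\|^2
\]
for all $p\in K$ and all $u,w\in T_pM$ of norm at most $R$.
\end{lemma}
\begin{proof}
Let $W$ be the parallel field along $\gamma(s)=\exp_p(su)$ with $W(0)=w$. The curve $\sigma(s)=\exp_{\gamma(s)}((1-s)W(s))$, $s\in[0,1]$, joins $\exp_pw$ to $\exp_pu$. So $E=\int_0^1\|\sigma'\|^2ds$ bounds the left-hand side. Now $E$ is a smooth function of $(p,u,w)$. At $w=0$ its value is $\|u\|^2$ and, by the first variation formula, its gradient in $w$ is $-2u$. Taylor's formula gives the result.
\end{proof}

\begin{lemma}\label{l:trap}
Let $z$ be an accumulation point of $\{p^k\}$, let $r>0$, and let $\sum\delta_k$ be a convergent real series. Suppose that $d^2(p^{k+1},z)\le d^2(p^k,z)+\delta_k$ for all large $k$ with $d(p^k,z)\le r$. Then $p^k\to z$.
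\end{lemma}
\begin{proof}
Given $0<\eta<r^2/2$, take $j$ large with $d^2(p^j,z)<\eta$ and $|\sum_{i=j}^k\delta_i|<\eta$ for all $k\ge j$. By induction, $d^2(p^k,z)<2\eta$ for all $k\ge j$.
\end{proof}

\section{The multicriteria problem}\label{s:prob}
Here we fix the terminology for \eqref{eq:prob}, following \cite{BFO}.

Write $F=(f_1,\dots,f_m)$, $I=\{1,\dots,m\}$ and $\mathbf 1=(1,\dots,1)$. The relations $\preceq$ and $\prec$ are componentwise. A point $p$ is \emph{Pareto optimal} if $F(q)\preceq F(p)$ implies $F(q)=F(p)$, and \emph{weak Pareto optimal} if $F(q)\prec F(p)$ is impossible.

The \emph{steepest descent direction} $v(p)$ minimizes $\max_i\langle\grad f_i(p),v\rangle+\|v\|^2/2$ over $v\in T_pM$. Equivalently, $-v(p)$ is the element of least norm of $\conv\{\grad f_i(p):i\in I\}$. In particular,
\begin{equation}\label{eq:desc}
\langle\grad f_i(p),v(p)\rangle\le-\|v(p)\|^2,\qquad i\in I.
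\end{equation}
The field $v$ is continuous \cite[Section 5.1]{BFO}, and its zeros are the \emph{Pareto critical} points.

We call $F$ \emph{convex} (\emph{quasi-convex}) if every $f_i$ is so along every geodesic. For $u\in T_pM$, convexity gives
\begin{equation}\label{eq:cvx}
\langle\grad f_i(p),u\rangle\le f_i(\exp_pu)-f_i(p),
\end{equation}
so that Pareto critical points are weak Pareto optimal. Quasi-convexity gives
\begin{equation}\label{eq:qcvx}
f_i(\exp_pu)\le f_i(p)\quad\Longrightarrow\quad\langle\grad f_i(p),u\rangle\le0.
\end{equation}
For $0<\nu\le1$, we say that $F$ is $C^{1,\nu}$ if its first derivatives are locally $\nu$-H\"older in charts. Then for each compact $K$ there is $L$ such that, for $i\in I$, $p\in K$ and $\|w\|\le1$,
\begin{equation}\label{eq:hold}
f_i(\exp_pw)\le f_i(p)+\langle\grad f_i(p),w\rangle+L\|w\|^{1+\nu}.
\end{equation}

\section{Steepest descent methods with errors}\label{s:meth}
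This section states the method of \cite{BFO} with an error allowed in each step, and then its stochastic counterpart. Fix a summable sequence of tolerances $\epsilon_k>0$ and put $\tau_k=\sum_{j\ge k}\epsilon_j$.

\begin{method}[Armijo rule with inexact steps]\label{m:det}\hfill

\noindent{\sc Initialization.} Choose $\beta\in(0,1)$ and $p^0\in M$.\\
{\sc Iterative step.} Put $v^k=v(p^k)$. Let $t_k$ be the largest $t\in\{1,1/2,1/4,\dots\}$ with
\begin{equation}\label{eq:arm}
f_i(\exp_{p^k}(tv^k))\le f_i(p^k)+\beta t\langle\grad f_i(p^k),v^k\rangle,\qquad i\in I.
\end{equation}
Take any $p^{k+1}$ such that $d(p^{k+1},\exp_{p^k}(t_kv^k))\le\epsilon_k$.
\end{method}

The steplength is well defined. If $v^k=0$ then $t_k=1$. Otherwise \eqref{eq:desc} shows that \eqref{eq:arm} holds strictly for all small $t>0$. In our examples for Method~\ref{m:det} no iterate is Pareto critical, so the stopping test of \cite{BFO} would not affect them.

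\begin{method}[Prescribed steplengths with random errors]\label{m:sto}\hfill

\noindent{\sc Initialization.} Let $M=\R^n$. Choose $b\in(1/2,1]$ and $p^0\in\R^n$.\\
{\sc Iterative step.} Put $v^k=v(p^k)$, $t_k=(k+1)^{-b}$ and
\[
p^{k+1}=p^k+t_k(v^k+\xi^k).
\]
Conditionally on $\xi^0,\dots,\xi^{k-1}$, the random vector $\xi^k$ has mean zero and second moment bounded by a fixed constant.
\end{method}

These steplengths satisfy the Robbins--Monro conditions $\sum t_k=\infty$ and $\sum t_k^2<\infty$.

\section{Convergence analysis}\label{s:conv}
We first check that summable errors preserve partial convergence. We then give conditions for full convergence of each method.

\subsection{Partial convergence}
The following proposition adapts the argument of \cite{FS,BFO}.

\begin{proposition}\label{p:part}
Let $F$ be $C^1$ and let $\{p^k\}$ be a bounded sequence generated by Method~\ref{m:det}. Then $\{F(p^k)\}$ has a limit $F^*=(f_1^*,\dots,f_m^*)$, and there is $\ell>0$ such that
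\begin{equation}\label{eq:tail}
0\le\beta\sum_{j\ge k}t_j\|v^j\|^2\le f_i(p^k)-f_i^*+\ell\tau_k,\qquad i\in I,\quad k\ge0.
\end{equation}
Every accumulation point of $\{p^k\}$ is Pareto critical.
\end{proposition}
\begin{proof}
The points $p^k$ and $\exp_{p^k}(t_kv^k)$ lie in a compact set, on which the $f_i$ have a common Lipschitz constant $\ell$. By \eqref{eq:desc} and \eqref{eq:arm},
\[
f_i(p^{k+1})+\ell\tau_{k+1}\le f_i(p^k)+\ell\tau_k-\beta t_k\|v^k\|^2.
\]
So the bounded sequence $f_i(p^k)+\ell\tau_k$ is nonincreasing, and summation gives \eqref{eq:tail}.

Suppose that $z$ is an accumulation point with $v(z)\ne0$. For some $t=2^{-j}$ the Armijo inequalities hold strictly at $z$, and hence near $z$. Along a subsequence tending to $z$ we eventually have $t_k\ge2^{-j}$ and $\|v^k\|\ge\|v(z)\|/2$. This contradicts \eqref{eq:tail}.
\end{proof}

\subsection{Full convergence}
For the exact method, an accumulation point $z$ satisfies $F(z)\preceq F(p^k)$. Now we only know that $F(z)\preceq F(p^k)+\ell\tau_k\mathbf 1$. Inserting this directly in \eqref{eq:cvx} would lead to the condition $\sum\tau_k<\infty$. The next lemma gains a factor $\tau_k^\nu$. Its splitting of the weights is in the spirit of Hoffman's error bound~\cite{Hof}, and needs no rank condition on the gradients.

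\begin{lemma}\label{l:key}
Let $F$ be convex and $C^{1,\nu}$, and let $z\in M$. There are $r,\mu,c>0$ with the following property. If $d(p,z)\le r$, $0\le\tau\le\mu$ and $F(z)\preceq F(p)+\tau\mathbf 1$, then
\[
-\langle v(p),u(p,z)\rangle\le\|v(p)\|^2+c\,\tau^{1+\nu}.
\]
\end{lemma}
\begin{proof}
We may assume $F(z)=0$. Call $J\subset I$ \emph{free} if $0\notin\conv\{\grad f_i(z):i\in J\}$. There are finitely many free sets. By continuity there are $r,\mu>0$ such that
\begin{equation}\label{eq:free}
\Big\|\sum_i\lambda_i\grad f_i(p)\Big\|\ge\mu\sum_i\lambda_i
\end{equation}
whenever $d(p,z)\le r$ and $\lambda\succeq0$ has free support. Let $L$ be as in \eqref{eq:hold} for this ball.

Take $p$ and $\tau$ as in the statement. Write $v(p)=-\sum\alpha_i\grad f_i(p)$, with $\alpha\succeq0$ and $\sum\alpha_i=1$. In the nonempty compact set
\[
\Big\{\alpha':\ 0\preceq\alpha'\preceq\alpha,\ \ \sum_i\alpha_i'\grad f_i(z)=0\Big\}
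\]
choose $\alpha'$ with the largest sum of coordinates, and put $\lambda=\alpha-\alpha'$. The support of $\lambda$ is free. Otherwise a small multiple of the weights of a vanishing convex combination could be added to $\alpha'$.

The function $h=\sum\alpha_i'f_i$ is convex, and both $h$ and $\grad h$ vanish at $z$. Hence $h\ge0$ on $M$. Put $s=\tau/\mu\le1$. Applying \eqref{eq:hold} with a vector of length $s$ opposite to $\grad h(p)$, we get
\begin{equation}\label{eq:h}
s\|\grad h(p)\|\le h(p)+Ls^{1+\nu}.
\end{equation}
Moreover, $\sum\lambda_i\grad f_i(p)=-v(p)-\grad h(p)$. So \eqref{eq:cvx}, \eqref{eq:free} and \eqref{eq:h} yield
\begin{align*}
-\langle v(p),u(p,z)\rangle&\le-\sum_i\alpha_if_i(p)\le-h(p)+\tau\sum_i\lambda_i\\
&\le-h(p)+s\|\grad h(p)\|+s\|v(p)\|\le Ls^{1+\nu}+s\|v(p)\|.
\end{align*}
Finally, $s\|v(p)\|\le\|v(p)\|^2+s^2\le\|v(p)\|^2+s^{1+\nu}$.
\end{proof}

\begin{theorem}\label{t:full}
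Let $F$ be $C^1$. A bounded sequence generated by Method~\ref{m:det} converges to a Pareto critical point in each of the following cases:
\begin{itemize}
\item[i)] $F$ is convex and $C^{1,\nu}$, and $\sum_k\tau_k^{1+\nu}<\infty$;
\item[ii)] $F$ is quasi-convex and $\sum_{k\ge1}\sqrt{\tau_k/k}<\infty$;
\item[iii)] $F$ is quasi-convex and $m=1$.
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition~\ref{p:part}, only convergence needs proof. Given $z\in M$, put $u^k=u(p^k,z)$. Lemma~\ref{l:cos}, boundedness and $t_k\le1$ give a constant $c$ such that
\begin{equation}\label{eq:fej}
d^2(p^{k+1},z)\le d^2(p^k,z)-2t_k\langle v^k,u^k\rangle+c\,(t_k\|v^k\|^2+\epsilon_k).
\end{equation}
The last term is summable by \eqref{eq:tail}. Let $z$ be an accumulation point, so that $F(z)=F^*$. By Lemma~\ref{l:trap}, it suffices to bound $-t_k\langle v^k,u^k\rangle$ above by a summable sequence, for large $k$ with $p^k$ near $z$.

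In case i), \eqref{eq:tail} allows us to apply Lemma~\ref{l:key} with $\tau=\ell\tau_k$. This gives the summable bound $t_k\|v^k\|^2+O(\tau_k^{1+\nu})$.

In case ii), let $B$ be the set of $k$ such that $f_i(p^k)<f_i^*$ for some $i$. For $k\notin B$, \eqref{eq:qcvx} gives $-\langle v^k,u^k\rangle\le0$. If $B_l=B\cap[2^l,2^{l+1})$ is nonempty, then \eqref{eq:tail} at its first element gives $\sum_{k\in B_l}t_k\|v^k\|^2\le\ell\tau_{2^l}/\beta$. By the Cauchy--Schwarz inequality,
\[
\sum_{k\in B_l}t_k\|v^k\|\le\big(\ell\,2^l\tau_{2^l}/\beta\big)^{1/2}.
\]
The right-hand side is summable in $l$, by Cauchy's condensation test. Since $\{\|u^k\|\}$ is bounded, we have the required bound.

In case iii), write $F=f$. If $f^*=\inf f$, then $B$ is empty and we conclude as above. Otherwise, let $z$ be instead a point with $f(z)<f^*$. By uniform continuity of $f\circ\exp$ on compact sets, there is $\eta>0$ such that $f(\exp_{p^k}(u^k+w))\le f(p^k)$ for $\|w\|\le\eta$ and all large $k$. Then \eqref{eq:qcvx} gives $\langle v^k,u^k\rangle\ge\eta\|v^k\|$. Summing \eqref{eq:fej}, we get $\sum t_k\|v^k\|<\infty$, so $\{p^k\}$ is a Cauchy sequence.
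\end{proof}

\begin{remark}
If $F(p^{k+1})\preceq F(p^k)$ for all $k$, then $B$ is empty, and summable errors suffice for every quasi-convex $C^1$ function $F$. The difficulty comes from errors which trade one criterion against another.
\end{remark}

\subsection{Full convergence with random errors}
Lemma~\ref{l:key} also applies when $\tau$ is the tail of a martingale.

\begin{theorem}\label{t:sto}
Let $F:\R^n\to\R^m$ be convex and $C^{1,1}$, and let $2/3<b\le1$. Almost surely, if the sequence generated by Method~\ref{m:sto} is bounded, then it converges to a weak Pareto optimal point.
\end{theorem}
\begin{proof}
Fix an integer $R$ and work on the event that $\|p^k\|\le R$ for all $k$. By \eqref{eq:desc}, for a constant $c$ depending on $R$,
\[
f_i(p^{k+1})\le f_i(p^k)-t_k\|v^k\|^2+\zeta_{i,k},\qquad
\zeta_{i,k}=t_k\langle\nabla f_i(p^k),\xi^k\rangle+ct_k^2(1+\|\xi^k\|^2).
\]
Choose $\omega$ with $(1-b)/2<\omega<b-1/2$. Almost surely on our event, the series
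\begin{equation}\label{eq:series}
\sum(k+1)^\omega\zeta_{i,k},\qquad\sum t_k\xi^k,\qquad\sum t_k\langle\xi^k,p^k\rangle,\qquad\sum t_k^2\|\xi^k\|^2
\end{equation}
converge. Indeed, after the $k$-th terms are multiplied by the indicator of $\|p^k\|\le R$, the parts linear in $\xi^k$ form $L^2$-bounded martingales. The other parts are nonnegative and have summable expectations.

Fix such an outcome. Summation by parts gives $\sum_{j\ge k}\zeta_{i,j}=O(k^{-\omega})$. The bounded sequence $f_i(p^k)+\sum_{j\ge k}\zeta_{i,j}$ decreases by at least $t_k\|v^k\|^2$ at step $k$. Hence $F(p^k)$ has a limit $F^*$, and
\[
F^*\preceq F(p^k)+O(k^{-\omega})\mathbf 1,\qquad\sum t_k\|v^k\|^2<\infty.
\]
Since $\sum t_k=\infty$, some accumulation point $z$ has $v(z)=0$. For large $k$ with $p^k$ near $z$, Lemma~\ref{l:key} gives
\[
\|p^{k+1}-z\|^2-\|p^k-z\|^2\le2t_k\|v^k\|^2+O(k^{-b-2\omega})+2t_k\langle\xi^k,p^k-z\rangle+t_k^2\|v^k+\xi^k\|^2.
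\]
By \eqref{eq:series} and $b+2\omega>1$, the right-hand side is the general term of a convergent series. Lemma~\ref{l:trap} shows that $p^k\to z$.
\end{proof}

\section{Examples}\label{s:ex}
This section shows that the exponents obtained above cannot be lowered. All the examples are Euclidean, so they satisfy the curvature hypothesis of \cite{BFO}. They extend to larger $m$ and $n$ by repeating criteria and adding idle variables.

We start with a standard extension device. Given $R>0$, put $\psi_R(p)=\varphi(\|p\|)$, where $\varphi$ is $C^\infty$, vanishes on $[0,2R]$, and has $\varphi''>0$ on $(2R,\infty)$ and $\varphi''=1$ on $[3R,\infty)$. The function $\psi_R$ is smooth, convex and of quadratic growth. Its Hessian is bounded, and is positive definite for $\|p\|>2R$. Let $\chi\ge0$ be smooth, equal to $1$ for $\|p\|\le5R/2$, and supported in $\|p\|<3R$.

\begin{lemma}\label{l:ext}
If $g\in C^1(\R^n)$ is convex on $\|p\|<3R$, then $\hat g=\chi g+\Lambda\psi_R$ is convex on $\R^n$ for all large $\Lambda$.
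\end{lemma}
\begin{proof}
In the sense of distributions, $D^2(\chi g)=\chi D^2g+E$. Here $\chi D^2g$ is positive semidefinite, and $E$ is continuous and supported in $5R/2\le\|p\|\le3R$. On this shell $D^2\psi_R$ is uniformly positive definite.
\end{proof}

Note that $\hat g=g$ for $\|p\|\le2R$ and that $\hat g$ is as smooth as $g$. If $g$ is $C^{1,1}$, then $\nabla\hat g$ is globally Lipschitz. Write $p=(x,y)\in\R\times\R^{n-1}$. Our convex examples have the form
\begin{equation}\label{eq:form}
f_i(x,y)=\hat g(x,y)+\langle e_i,y\rangle,\qquad e_1,\dots,e_m\in\R^{n-1}.
\end{equation}
These functions have bounded sublevel sets. For $\|p\|\le2R$, the convex hull of their gradients is $\{g_x\}\times(\nabla_yg+\conv\{e_i\})$. Therefore
\begin{equation}\label{eq:hor}
-\nabla_yg(p)\in\conv\{e_i:i\in I\}\quad\Longrightarrow\quad v(p)=(-g_x(p),0).
\end{equation}
In this situation the method moves only $x$, and $y$ is moved only by the errors.

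\subsection{Convex criteria}
\begin{theorem}\label{t:cvx}
Let $0<\nu\le1$. There is a convex $C^{1,\nu}$ function $F:\R^2\to\R^2$, whose components have bounded sublevel sets, with the following property. For every $\beta\in(0,1)$ and all positive summable tolerances with $\sum\tau_k^{1+\nu}=\infty$, Method~\ref{m:det} can generate a bounded sequence such that
\begin{itemize}
\item[i)] $t_k=1$ and $v^k\ne0$ for all $k$;
\item[ii)] its accumulation points form the segment $[-1,1]\times\{0\}$, and all of them are Pareto optimal.
\end{itemize}
For $\nu=1$, there is also a convex $C^\infty$ function $F:\R^3\to\R^3$ with these properties, and both functions have globally Lipschitz gradients.
\end{theorem}
\begin{proof}
Let $A=64/\nu$ and $y_\pm=\max\{\pm y,0\}$. In the plane, take $e_1=1$, $e_2=-1$ and
\[
g(x,y)=y_+^{1+\nu}\big(A+(x-1)^2\big)+y_-^{1+\nu}\big(A+(x+1)^2\big).
\]
This function is $C^{1,\nu}$. For $y\ne0$ and $|x|<3$, put $w=x-\sgn y$, so that $|w|<4$. Then $g_{xx}>0$ and
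\[
\det D^2g=2(1+\nu)|y|^{2\nu}\big[\nu(A+w^2)-2(1+\nu)w^2\big]\ge0.
\]
Since $g$ is $C^1$ across $y=0$, it is convex on $|x|<3$. In $\R^3$, with $\nu=1$, take three unit vectors $e_i\in\R^2$ with sum zero and
\[
g(x,y)=y_1^2\big(A+(x-1)^2\big)+y_2^2\big(A+(x+1)^2\big).
\]
The same computation shows that each summand is convex on $|x|<3$.

In both cases define $F$ by \eqref{eq:form}, with $R=1$. The function $\sum f_i=m\hat g$ is nonnegative and vanishes on $[-1,1]\times\{0\}$. So this segment consists of Pareto optimal points.

We next compute the exact step. We have $g_x=\gamma(y)(x-\sigma(y))$, where $\gamma(y)=2\|y\|^{1+\nu}$, $\sigma(0)=0$ and, for $y\ne0$,
\[
\sigma(y)=\sgn y\quad\text{or}\quad\sigma(y)=(y_1^2-y_2^2)/\|y\|^2,
\]
respectively. Fix $\delta\in(0,1/2]$ so small that $|x|\le1$ and $\|y\|\le\delta\tau_0$ imply
\[
\|y\|\le1,\qquad\|\nabla_yg\|\le1/2,\qquad\gamma(y)\le1-\beta.
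\]
The set $\conv\{e_i\}$ contains the ball of radius $1/2$ about the origin, so \eqref{eq:hor} applies at these points. It gives
\begin{equation}\label{eq:step}
p+v(p)=\big((1-\gamma(y))x+\gamma(y)\sigma(y),\ y\big).
\end{equation}
This step changes each $f_i$ by $-(1-\gamma(y)/2)g_x^2\le-\beta g_x^2$. Hence Armijo's rule accepts $t=1$. The step also preserves the condition $|x|<1$.

We now choose the errors. For $s\in[-1,1]$, let $Y(s)=s$ in the first case and $Y(s)=\frac12(1+s,1-s)$ in the second. The map $Y$ is $1$-Lipschitz, and
\[
\|Y(s)\|\le1,\qquad\|Y(\pm1)\|=1,\qquad\sigma(Y(\pm1))=\pm1.
\]
Set $p^k=(x_k,\delta\tau_kY(s_k))$, where $x_0=0$, $s_0=1$, and $x_{k+1}$ is given by \eqref{eq:step}. If $|s_{k+1}-s_k|\le\epsilon_k/\tau_k$, the error in step $k$ is at most
\[
\delta(\tau_k-\tau_{k+1})+\delta\tau_k|s_{k+1}-s_k|\le2\delta\epsilon_k\le\epsilon_k.
\]
Given $x_{k+1}\in(-1,1)$, exactly one value of $s_{k+1}$ makes $v^{k+1}=0$. It is $0$ in the first case, and the solution in $[-1,1]$ of $2s/(1+s^2)=x_{k+1}$ in the second. Call it the forbidden value. It is never $\pm1$.

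Proceed in phases $l=1,2,\dots$. In phase $l$, move $s_k$ towards $(-1)^l$ by the amount $\min\{\epsilon_k/\tau_k,|s_k-(-1)^l|\}$. If this would produce the forbidden value, make half of the move. Every tail of $\sum\epsilon_k/\tau_k$ is at least $1$, so this series diverges. Hence $s_k$ reaches $(-1)^l$ after finitely many steps. From then on,
\[
x_{k+1}-(-1)^l=\big(1-2(\delta\tau_k)^{1+\nu}\big)\big(x_k-(-1)^l\big).
\]
Since $\sum\tau_k^{1+\nu}=\infty$, we eventually have $|x_k-(-1)^l|<1/l$. At that moment we start the next phase.

The resulting sequence has $\liminf x_k=-1$, $\limsup x_k=1$ and $x_{k+1}-x_k\to0$, and its $y$-component tends to $0$. This proves ii).
\end{proof}

\begin{remark}
In the planar example, the exact method started at $(0,y)$, with $y\neq0$ small, converges to $(\sgn y,y)$. So the origin is a Pareto optimal point which is not Lyapunov stable. The errors only select the side; the long displacements are made by the method itself.
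\end{remark}

\subsection{Quasi-convex criteria}
For quasi-convex criteria, smoothness does not lower the exponent.

\begin{theorem}\label{t:qc}
There is a quasi-convex $C^\infty$ function $F:\R^2\to\R^2$, with globally Lipschitz gradients, with the following property. For all $\beta\in(0,1)$ and $\epsilon>0$, Method~\ref{m:det} with $\epsilon_k=\epsilon(k+1)^{-2}$ can generate a bounded nonconvergent sequence with $v^k\ne0$ for all $k$.
\end{theorem}
\begin{proof}
Choose $\Lambda$ such that $\Lambda\psi_1(p)>\|p\|$ for $\|p\|\ge3$. Put $P_\pm=\Lambda\psi_1\pm y$ and $Q_\pm=4\mp x$. Let $\theta$ be smooth and nondecreasing, with $\theta(s)=s$ for $s\le1$ and $\theta(s)=2$ for $s\ge3$. Define $F=(f_+,f_-)$ by
\[
f_\pm=\theta(P_\pm/Q_\pm)\ \text{ where }Q_\pm>0,\qquad f_\pm=2\ \text{ elsewhere}.
\]
The function $f_\pm$ equals $2$ near the line $Q_\pm=0$ and outside a compact set. So it is smooth, with a Lipschitz gradient. Each of its sublevel sets is either the plane or of the form $\{Q_\pm>0,\ P_\pm\le cQ_\pm\}$, and hence is convex.

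Let $|x|\le1$ and let $|y|$ be small. Near such a point $f_\pm=\pm y/(4\mp x)$, so
\[
\nabla f_\pm=\Big(\frac{y}{(4\mp x)^2},\ \frac{\pm1}{4\mp x}\Big),\qquad
w:=\frac{4-x}8\nabla f_++\frac{4+x}8\nabla f_-=\Big(\frac y{16-x^2},\,0\Big).
\]
The vector $D=\nabla f_+-\nabla f_-$ satisfies $\|D\|\ge1/2$ and $\langle w,D\rangle=O(y^2)$. The point of least norm on the line through the two gradients is $w-\langle w,D\rangle D/\|D\|^2$. For small $y$ it lies between them, because the weights defining $w$ are at least $3/8$. Thus
\begin{equation}\label{eq:vq}
v(x,y)=\big(-y/(16-x^2),\,0\big)+O(y^2),
\end{equation}
uniformly for $|x|\le1$. In particular, $v\ne0$ for small $y\ne0$. Since $f_\pm$ is locally a quotient of affine functions,
\[
f_\pm(p+v)-f_\pm(p)=\frac{Q_\pm(p)}{Q_\pm(p+v)}\langle\nabla f_\pm(p),v\rangle.
\]
The quotient exceeds $\beta$ for small $y$, so Armijo's rule accepts $t=1$.

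Put $\phi_k=\phi+\ln(k+1)$, with $\phi$ chosen outside a countable set so that $\cos\phi_k\ne0$ for all $k$. Define $p^k=(x_k,y_k)$ by
\[
x_k=\delta\sin\phi_k,\qquad y_k=-\delta(16-x_k^2)\frac{\cos\phi_k}{k+1}.
\]
By Taylor's formula, $y_{k+1}-y_k$ and $x_{k+1}-x_k-\delta\cos\phi_k/(k+1)$ are $O(\delta(k+1)^{-2})$, uniformly for $0<\delta\le1$. For small $\delta$, \eqref{eq:vq} therefore gives
\[
\|p^{k+1}-p^k-v^k\|\le c\,\delta(k+1)^{-2},
\]
with $c$ independent of $k$ and $\delta$. Taking also $\delta\le\epsilon/c$ completes the proof.
\end{proof}

\subsection{Convex criteria with random errors}
Random errors cannot steer $y$ to a prescribed value. We therefore build a function for which most values of $y$ behave as $y=0$ does in Theorem~\ref{t:cvx}.

Let $1/2<b<2/3$. Let $\xi^k=(\xi_k',\xi_k'')$ be independent and identically distributed in $\R^2$, with mean zero and $0<\mathbb E\|\xi^k\|^2<\infty$. Gaussian noise is an example. After a rotation we may assume that $\xi_k''$ has positive variance. Put
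\[
y_k=\sum_{j<k}t_j\xi_j'',\qquad r_k=\sum_{j\ge k}t_j\xi_j'.
\]
Almost surely, $y_k$ has a limit $y_\infty$ and $r_k\to0$. Since $b<2/3$, we can fix $\omega$ with
\[
b-1/2<\omega<(1-b)/2.
\]

\begin{lemma}\label{l:equi}
Let $H$ be continuous and $1$-periodic, with mean value $\bar H$. As $N\to\infty$,
\[
\mathbb EH(N^\omega y_\infty)\to\bar H,\qquad\text{and}\qquad\frac1N\sum_{N\le k<2N}H(N^\omega y_k)\to\bar H\ \text{ in probability}.
\]
\end{lemma}
\begin{proof}
As in Weyl's criterion, uniform approximation reduces the claim to $H(y)=e^{2\pi iqy}$, with $q$ a nonzero integer. The characteristic function of $\xi_j''$ has modulus at most $e^{-cs^2}$ for small $|s|$, with $c>0$. Since $\omega<b$, for large $N$ and $N\le j<2N$ we get
\[
|\mathbb EH(N^\omega t_j\xi_j'')|\le e^{-\kappa},\qquad\kappa=c'N^{2\omega-2b},
\]
with $c'>0$ independent of $N$. By independence, $|\mathbb EH(N^\omega y_\infty)|\le e^{-N\kappa}$. Likewise, the second absolute moment of the average is at most
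\[
N^{-2}\sum_{N\le j,k<2N}e^{-|j-k|\kappa}\le\frac1N+\frac2{N\kappa}.
\]
Both bounds tend to zero, because $\omega>b-1/2$ implies $N\kappa\to\infty$.
\end{proof}

\begin{theorem}\label{t:rand}
Let $1/2<b<2/3$, let the noise be as above, and let $\eta\in(0,1)$. There is a convex $C^2$ function $F:\R^2\to\R^2$, whose components have globally Lipschitz gradients and bounded sublevel sets, for which Method~\ref{m:sto} started at $p^0=0$ generates a bounded nonconvergent sequence with probability at least $1-\eta$.
\end{theorem}
\begin{proof}
For $l\ge1$, put $\eta_l=2^{-l-2}\eta$. Take a smooth $1$-periodic function $H_l\ge0$, not identically zero, supported within distance $\eta_l/8$ of the integers, and with $|H_l|,|H_l'|,|H_l''|\le2^{-l-1}$. Given integers $N_l$, set
\[
h_l(y)=N_l^{-2\omega}H_l(N_l^\omega y),\qquad S_l=\operatorname{supp}h_l,\qquad W_l=\{N_l,\dots,2N_l-1\}.
\]
Starting from $N_0=2$, choose $N_l$ recursively, so large that $N_l^{2\omega}\ge N_{l-1}$ and that each of the following events has probability at most $\eta_l$:
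\begin{itemize}
\item[a)] $y_\infty\in S_l$;
\item[b)] $\sum_{k\in W_l}t_kh_l(y_k)<l$;
\item[c)] $y_\infty\notin\bigcup_{j<l}S_j$, but $y_k\in\bigcup_{j<l}S_j$ for some $k\ge N_l$.
\end{itemize}
All large $N_l$ will do. For a), apply Lemma~\ref{l:equi} to a continuous periodic function of mean at most $\eta_l/2$ which majorizes the indicator of $\operatorname{supp}H_l$. For b), the sum is at least $2^{-b}N_l^{1-b-2\omega}$ times the average in Lemma~\ref{l:equi} for $H_l$, and $1-b-2\omega>0$. For c), the union is closed and $y_k\to y_\infty$ almost surely. Note that $N_l$ increases to infinity, since $2\omega<1$.

Next choose $R\ge1$ such that, with probability at least $1-\eta/4$,
\begin{equation}\label{eq:box}
1+2\sup_k|r_k|\le R,\qquad\sup_k|y_k|\le R.
\end{equation}
Let $\Omega$ be the event that \eqref{eq:box} holds and none of a), b), c) occurs for any $l$. Its probability is at least $1-\eta$.

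Define
\[
g(x,y)=2(3R+1)^2y^2+\sum_{l\ge1}h_l(y)\big(x-(-1)^l\big)^2.
\]
The series converges locally in $C^2$. Since $h_l\ge0$ and $|h_l''|\le2^{-l-1}$ on $\R$, Taylor's formula gives $(h_l')^2\le2^{-l}h_l$. With $w=x-(-1)^l$, the Hessian form of the $l$-th term at a vector $(X,Y)$ therefore satisfies
\[
2h_lX^2+4h_l'wXY+h_l''w^2Y^2\ge-3\cdot2^{-l}w^2Y^2.
\]
Summing over $l$ shows that $g$ is convex on $|x|<3R$. Define $F$ by \eqref{eq:form}, with $e_1=-e_2=\max_{\|p\|\le2R}|g_y(p)|$. Then $v=(-g_x,0)$ on $[-R,R]^2$, by \eqref{eq:hor}.

Fix an outcome in $\Omega$. Let $x_k$ be the first coordinate of $p^k$, and put $X_k=x_k+r_k$. As long as $p^0,\dots,p^k\in[-R,R]^2$, the second coordinate of $p^{k+1}$ is $y_{k+1}$, and
\begin{equation}\label{eq:X}
X_{k+1}=X_k-\sum_{j\ge1}\gamma_{k,j}\big(X_k-r_k-(-1)^j\big),\qquad\gamma_{k,j}=2t_kh_j(y_k).
\end{equation}
Here $\sum_j\gamma_{k,j}\le1$, so $X_{k+1}$ is a convex combination of $X_k$ and $r_k\pm1$. Also $X_0=r_0$. By induction and \eqref{eq:box}, we have $|X_k|\le1+\sup_j|r_j|$ and $p^k\in[-R,R]^2$ for all $k$.

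Let $k\in W_l$ and $\rho_l=\sup_{j\ge N_l}|r_j|$. Since a) and c) never occur, $\gamma_{k,j}=0$ for $j<l$. So \eqref{eq:X} gives
\[
|X_{k+1}-(-1)^l|\le(1-\gamma_{k,l})|X_k-(-1)^l|+\gamma_{k,l}\,\rho_l+(R+1)\sum_{j>l}\gamma_{k,j}.
\]
Since b) does not occur, $\sum_{k\in W_l}\gamma_{k,l}\ge2l$. By the growth of $N_j$,
\[
\sum_{k\in W_l}\sum_{j>l}\gamma_{k,j}\le\sum_{j>l}N_lN_j^{-2\omega}2^{-j}\le2^{-l}.
\]
Iterating over $W_l$, we obtain
\[
|X_{2N_l}-(-1)^l|\le(R+1)(e^{-2l}+2^{-l})+\rho_l\longrightarrow0.
\]
Hence both $(1,y_\infty)$ and $(-1,y_\infty)$ are accumulation points of $\{p^k\}$.
\end{proof}

\section{Final remarks}
Theorems~\ref{t:full} and~\ref{t:cvx} give a necessary and sufficient condition on the tolerances for the convergence of all bounded sequences in the class of convex $C^{1,\nu}$ problems with $m\ge2$. For quasi-convex criteria, Theorems~\ref{t:full} and~\ref{t:qc} settle every power $(k+1)^{-a}$, but they leave open tolerances such as $k^{-2}(\ln k)^{-1}$. For random errors, Theorems~\ref{t:sto} and~\ref{t:rand} leave open the value $b=2/3$. It would also be interesting to know whether the same thresholds govern perturbed proximal methods for multicriteria problems.

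\begin{thebibliography}{99}
\bibitem{BCS} Bento, G. C., da Cruz Neto, J. X., Santos, P. S. M. \emph{An inexact steepest descent method for multicriteria optimization on Riemannian manifolds}. J. Optim. Theory Appl. 159 (2013), 108--124.
\bibitem{BFO} Bento, G. C., Ferreira, O. P., Oliveira, P. R. \emph{Unconstrained steepest descent method for multicriteria optimization on Riemannian manifolds}. J. Optim. Theory Appl. 154 (2012), 88--107; arXiv:1011.0010.
\bibitem{Bur} Burachik, R., Gra\~na Drummond, L. M., Iusem, A. N., Svaiter, B. F. \emph{Full convergence of the steepest descent method with inexact line searches}. Optimization 32 (1995), 137--146.
\bibitem{Com} Combettes, P. L. \emph{Quasi-Fej\'erian analysis of some optimization algorithms}. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier (2001), 115--152.
\bibitem{FTY} Fan, Z., Tang, L., Yang, X. \emph{An inexact proximal gradient method for composite multiobjective optimization with absolute and relative stopping criteria}. arXiv:2611.22361 (2026).
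\bibitem{FLP} Ferreira, O. P., Louzeiro, M. S., Prudente, L. F. \emph{Iteration-complexity and asymptotic analysis of steepest descent method for multiobjective optimization on Riemannian manifolds}. arXiv:1906.05975 (2019).
\bibitem{FS} Fliege, J., Svaiter, B. F. \emph{Steepest descent methods for multicriteria optimization}. Math. Methods Oper. Res. 51 (2000), 479--494.
\bibitem{GS} Gra\~na Drummond, L. M., Svaiter, B. F. \emph{A steepest descent method for vector optimization}. J. Comput. Appl. Math. 175 (2005), 395--414.
\bibitem{Hof} Hoffman, A. J. \emph{On approximate solutions of systems of linear inequalities}. J. Res. Nat. Bur. Standards 49 (1952), 263--265.
\bibitem{LV} Liu, S., Vicente, L. N. \emph{The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning}. Ann. Oper. Res. 339 (2024), 1119--1148.
\bibitem{PD} Peitz, S., Dellnitz, M. \emph{Gradient-based multiobjective optimization with uncertainties}. arXiv:1612.03815 (2016).
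\bibitem{RS} Robbins, H., Siegmund, D. \emph{A convergence theorem for non negative almost supermartingales and some applications}. In: Optimizing Methods in Statistics, Academic Press (1971), 233--257.
\bibitem{WWL} Wang, X., Wang, J., Li, C. \emph{Convergence analysis of inexact descent algorithm for multiobjective optimizations on Riemannian manifolds without curvature constraints}. arXiv:2103.11074 (2021).
\end{thebibliography}
\end{document}
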